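# Backward stable Monte Carlo solution of convex programs with Gaussian and related chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Monte Carlo guarantees for chance constrained programs are polynomial in $1/\eta$, where $\eta$ is the precision in the objective. Henrion showed that empirical approximation may miss the solution by an arbitrary distance when costs are unbalanced. We consider convex programs with a strictly feasible constraint $\mathbb P(\xi\le h(x))\ge p$. Here $\xi$ is Gaussian, possibly singular, or more generally a linear image of a vector with a positive log-concave density obeying growth bounds. We give a randomized algorithm whose running time is polynomial in the dimensions, a bound on the data, $1/\varepsilon$ and $\log(1/\eta)$. It returns a feasible point which is $\eta$-optimal for the same program after the location and scale of each $\xi_i$ have been changed by at most $\varepsilon$. Taking $\varepsilon$ exponentially small as well is #P-hard. For Henrion's problem with Gaussian $\xi$ and $p$ bounded away from $1/2$ from above, every component of the true solution is approximated in time polynomial in the logarithm of the cost ratio.

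**Keywords:** chance constrained programming, Monte Carlo methods, log-concave distributions, backward stability, computational complexity

## 1 Introduction

A convex program with a joint chance constraint in separated form reads

$$\min\{f(x)\mid x\in X,\ \mathbb P(\xi\le h(x))\ge p\}.\tag{1}$$

Here $X\subseteq\mathbb R^n$ and $f$ are convex, $h=(h_1,\dots,h_s)$ has concave components, and $\xi$ has a log-concave law. We write $F(y):=\mathbb P(\xi\le y)$. By Prékopa's theorem [16], the feasible set is convex. In high dimension, however, $F$ has to be estimated by sampling, so that polynomial effort gives only polynomial precision. Accordingly, the guarantees for sample average approximation [13], and those obtained from random walk methods [2, 11], are polynomial in the reciprocal of the tolerance. Recent work on levels $p$ close to one [3] concerns feasibility and bounds on the cost.

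Such precision may say nothing about some of the decisions. Henrion [8] exhibited this in the simplest instance of (1),

$$\min\{c^Tx\mid F(x)\ge p\},\qquad c_i>0\quad(i=1,\dots,s).\tag{2}$$

For regular Gaussian $\xi$, $s>1$ and any sample, a suitable $c$ puts the empirical solution arbitrarily far from the true one. The constants in the exponential estimates derived from [9] degenerate accordingly. The difficulty extends beyond empirical measures. With $\kappa:=\max_i c_i/\min_i c_i$, a guarantee on the objective locates the cheapest component only if its relative precision is of order $1/\kappa$, which may be exponentially small in the length of the input.

We show that sampling can nevertheless resolve all these scales in polynomial time, and that it can do so for the general problem (1). Call $\xi'$ an *$\varepsilon$-modification* of $\xi$ if

$$\xi_i'=\theta_i\xi_i+\mu_i,\qquad|\theta_i-1|\le\varepsilon,\quad|\mu_i|\le\varepsilon\qquad(i=1,\dots,s)$$

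with constants $\theta_i,\mu_i$. For a Gaussian vector, this slightly changes the means and standard deviations and preserves the correlation matrix.

Under assumptions (A1)–(A3) below, Theorem 2 computes a feasible point of (1) that is $\eta$-optimal for an $\varepsilon$-modification of $\xi$. The running time is polynomial in $1/\varepsilon$ and $\log(1/\eta)$, and $f$, $X$, $h$ and $p$ remain unchanged. This is backward stability in the sense of numerical analysis. In Section 3 we show that two natural strengthenings are #P-hard. For Gaussian problems (2) with $p>1/2$, we obtain the unmodified solution itself, at a cost polynomial in $\log\kappa$. To our knowledge, neither guarantee was previously available.

Several ideas are borrowed. Splitting (1) into a deterministic part and a problem over $\{F\ge p\}$ goes back to [4], and exponential penalties are classical [17]. We couple the two parts by a coordinate method that freezes heavy coordinates before treating light ones, as Ostrovsky, Rabani and Yousefi [15] do for matrix balancing. The probabilistic part is solved through a greatest subsolution, as in Perron's method and in monotone schemes for the Monge–Ampère equation [14]. The key observation is that log-concavity of the *partial derivatives* of $F$ makes this subsolution the sharp minimizer of a convex function for which Monte Carlo precision suffices.

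## 2 Main Result

Let $\mathbf 1:=(1,\dots,1)$, let $\mathbb B_T$ be the closed Euclidean ball of radius $T$ about the origin, and put $r:=1-p$. We assume that a number $L\ge2$ is given with the following properties.

**(A1)** $\xi=A\zeta$, where $\zeta$ has a density $e^{-V}$ on $\mathbb R^m$, $m\ge2$, with $V$ convex and
$$\|w\|/L-L\le V(w)\le L(1+\|w\|^2).$$
The rows $\alpha_i$ of $A$ are unit vectors with $\|\alpha_i-\alpha_j\|\ge e^{-L}$ for $i\ne j$.

**(A2)** $X$ is compact and convex and lies between given concentric balls of radii $e^{-L}$ and $e^L$. The functions $f$ and $-h_i$ are convex on a neighbourhood of $X$, and $|f|,|h_i|\le e^L$ on $X$.

**(A3)** $1/L\le p\le1-e^{-L}$, and a point $\bar x\in X$ with $F(h(\bar x)-L^{-1}\mathbf 1)\ge p$ is given.

A Gaussian vector with standard normal components, regular or singular, satisfies (A1) if $L\ge m$ and the correlations between distinct components are at most $1-e^{-L}$. Note that $L$ need only be logarithmic in $1/(1-p)$ and in the magnitude of the deterministic data.

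We count real arithmetic operations (including exponentials and logarithms), random draws and oracle calls. The oracles provide values of $V$, separation from $X$, and values and subgradients of $f$ and $-h_i$. *Polynomial* always means bounded by a universal polynomial in $n,m,s,L$ and any further parameters named. Each randomized subroutine can be made to fail with probability at most $\beta$ at a cost polynomial in $\log(1/\beta)$. Since there are polynomially many calls, we argue on the event that none fails.

We first recall the facts needed about $F$. Let $\Pi(y):=\{w\mid Aw\le y\}$. Let $g_i(y)$ be the integral of $e^{-V}$ over the facet $\Pi(y)\cap\{w\mid\alpha_i^Tw=y_i\}$ with respect to $(m-1)$-dimensional measure.

**Theorem 1 ([16]).** *If a nonnegative function of $(y,v)$ is log-concave, then its integral over $v$ is log-concave in $y$.*

**Corollary 1.** *The functions $F$ and $g_i$ are log-concave, and $g_i$ is nondecreasing in $y_j$ for $j\ne i$. On $\{F>0\}$, the function $F$ is continuously differentiable with gradient $g$.*

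*Proof.* We have
$$g_i(y)=\int_{\alpha_i^\perp}e^{-V(y_i\alpha_i+v)}\,1_{\{A(y_i\alpha_i+v)\le y\}}\,dv.$$
This gives monotonicity and, by Theorem 1, log-concavity. The same theorem applies to $F$. If $F(y)>0$, the hyperplanes defining $\Pi(y)$ are pairwise distinct, so $g_i$ is continuous at $y$ by dominated convergence. Finally, $F$ is the integral of $g_i$ in its $i$-th argument. ∎

Define the convex set
$$\mathcal W_T:=\{(w^1,\dots,w^s)\in(\mathbb B_T)^s\mid\alpha_i^Tw^j\le\alpha_i^Tw^i\ \ \forall i,j\}.$$

**Lemma 1.** *There are polynomially bounded numbers $B_0,R,G\ge1$ such that:*

1. *The integral of $e^{-V}$ over the complement of $\mathbb B_T$, in $\mathbb R^m$ or in any hyperplane, is at most $e^{B_0-T/(2L)}$. Moreover, $\mathbb P(\|\zeta\|>R)\le pr/4$.*
2. *$g_i\le G$ and $|F(y)-F(y')|\le G\|y-y'\|_\infty$.*
3. *If $F(y)\ge p/2$, then $y\ge-R\mathbf 1$. If $F(y)\ge p$, then $F(y+t\mathbf 1)\ge pe^{rt/(4R)}$ for $t\in[0,1]$. If $F(y)=p$, then also $F(y-t\mathbf 1)\le pe^{-rt/(4R)}$ and $\sum_ig_i(y)\ge pr/(4R)$.*
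4. *If $(w^i)\in\mathcal W_T$, $\rho\in(0,1]$ and $y_i=\alpha_i^Tw^i+\rho$ for all $i$, then each $-\log g_i(y)$ is bounded above polynomially in $T$ and $\log(1/\rho)$.*

*Proof.* For part 1, note that outside $\mathbb B_T$ we have $e^{-V(w)}\le e^{L-T/(2L)}e^{-\|w\|/(2L)}$. The last factor has integral at most $(4L\sqrt m)^m$ over $\mathbb R^m$ and over any hyperplane. This gives $B_0$, and then $R$.

For part 2, the density of $\xi_i$ dominates $g_i$ and is at most $\int\|\nabla e^{-V}\|=\mathbb E\|\nabla V(\zeta)\|$. Convexity and (A1) give $\|\nabla V(w)\|\le L(2+(1+\|w\|)^2)$ almost everywhere. By part 1, the expectation is polynomially bounded. We take $s$ times this bound for $G$.

For part 3, $y_i<-R$ implies $F(y)\le pr/4$. Hence $F(y)\ge p$ implies
$$F(y+2R\mathbf 1)\ge F(R\mathbf 1)\ge1-r/4\ge pe^{r/2}.$$
The remaining claims follow from concavity of $\log F$.

For part 4, we have $\alpha_j^T\alpha_i\le1-e^{-2L}/2$ for $j\ne i$. Thus the $i$-th facet of $\Pi(y)$ contains the $(m-1)$-dimensional ball with centre $w^i+\rho\alpha_i$ and radius $\rho e^{-2L}/2$. On this ball, $V\le L(1+(T+2)^2)$. ∎

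The next two lemmas collect standard computational tools. We use the following result on integration [1, 12]. Suppose that a convex body is given by a membership oracle and lies between given balls of radii $r_1<r_2$, and that a convex function $V$ satisfies $|V|\le U$ on it. Then the integral of $e^{-V}$ over the body can be computed with relative error $\delta$ in randomized time polynomial in the dimension, $U$, $\log(r_2/r_1)$ and $1/\delta$.

Put
$$d(y):=\min\{t\mid F(y+t\mathbf 1)\ge p\}.$$
This function is convex, and $|d(y)|\le\|y\|_\infty+R$. The inequality $d(y)\le0$ is equivalent to $F(y)\ge p$.

**Lemma 2.** *One can compute $d(y)$ within $\delta$ in time polynomial in $\|y\|_\infty$ and $1/\delta$. If $g_i(y)\ge e^{-u}$ with $u\ge1$, one can compute $\log g_i(y)$ within $\delta$ in time polynomial in $u$ and $1/\delta$.*

*Proof.* Consider a polyhedron with at most $s$ inequalities, in $\mathbb R^m$ or in a hyperplane. We claim that the integral of $e^{-V}$ over it can be computed with relative error $\delta$ plus absolute error $e^{-u}$, in time polynomial in $u$ and $1/\delta$.

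By Lemma 1(1), we may intersect the polyhedron with a ball of polynomial radius. The ellipsoid method then either finds an inscribed ball of radius $r_1$ with $\log(1/r_1)$ polynomial, or shows that the volume is negligible. In the first case we apply the integration result, and in the second we return zero. This proves the claim and the assertion on $g_i$.

The claim also applies to each term of
$$1-F(y)=\sum_i\mathbb P(\xi_i>y_i,\ \xi_j\le y_j\ \ \forall j<i).$$
If $|t-d(y)|\ge\delta$ with $\delta\le1$, then by Lemma 1(3) the number $1-F(y+t\mathbf 1)$ differs from $r$ by at least $rp\delta/(8R)$. Since $r\ge e^{-L}$, we can then determine the sign of $t-d(y)$. Bisection completes the proof. ∎

**Lemma 3.** *Let a convex body $W\subseteq\mathbb R^N$ be given by a separation oracle and lie between given balls of radii $r_1<r_2$. Let $H,E:W\to[-U,U]$ be convex, and let $w^0\in W$ with $E(w^0)\le-1$ be given. Suppose that $H$ and $E$ can be evaluated within any $\delta'>0$ in time polynomial in $1/\delta'$. Then a feasible $\delta$-optimal point of $\inf\{H(w)\mid w\in W,\ E(w)\le0\}$ can be computed in randomized time polynomial in $N$, $U$, $\log(r_2/r_1)$ and $1/\delta$.*

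*Proof.* If $t\ge\max\{E(w),0\}$, then $w':=(w+tw^0)/(1+t)$ is feasible and $H(w')\le H(w)+2Ut$. It therefore suffices to minimize $J:=H+2U\max\{E,0\}$ approximately over $W$. Note that $|J|\le U':=3U^2$.

After an affine transformation, $\mathbb B_1\subseteq W\subseteq\mathbb B_{2N^2}$; see [7, Theorem 4.6.1]. Let $\lambda>0$ be small. On $(1-\lambda)W$, the function $J$ has Lipschitz constant $2U'/\lambda$. Restriction to $(1-2\lambda)W$ raises its infimum by at most $4\lambda U'$. On the latter set, the average $\bar J$ of $J$ over balls of radius $\lambda^2$ is convex and differs from $J$ by at most $2\lambda U'$.

For $v$ uniform on the unit sphere, $N\lambda^{-2}J(w+\lambda^2v)v$ has expectation $\nabla\bar J(w)$ by the divergence theorem. This is the one-point gradient estimator of Flaxman, Kalai and McMahan. An evaluation error $\delta'\le1$ changes it by at most $N\lambda^{-2}\delta'$. Hence the average of $k$ projected stochastic gradient iterates has expected error $O(N^3\lambda^{-2}(U'k^{-1/2}+\delta'))$ for $\bar J$. Choose $\lambda$, then $\delta'$ and $k$. Markov's inequality and selection of the best of several runs give the required confidence. ∎

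We now fix some constants. Put $\rho:=p/(16G)$ and $y^0:=(R+1)\mathbf 1$, so that $d(y^0)\le-1$. Choose a polynomially bounded $B\ge\max\{1,\log G\}$ that dominates the bound in Lemma 1(4) for $T=R$ and for both offsets $\rho$ and $1$. Taking $w^i=R\alpha_i$ shows that $\log g_i(y^0)\ge-B$. Finally, let $\tau_0:=\rho/B$.

For $\tau>0$ and $z\in\mathbb R^s$, define
$$Q(z):=\min\Big\{\tau\sum_ie^{(y_i-z_i)/\tau}\ \Big|\ F(y)\ge p\Big\}.\tag{3}$$
The feasible set is closed, convex and bounded below, so there is a unique minimizer $y(z)$. Put $b_i(z):=e^{(y_i(z)-z_i)/\tau}$. The optimality condition for (3) reads
$$b(z)^T(y'-y(z))\ge0\qquad\text{whenever }F(y')\ge p.\tag{4}$$
The terms of the sum in (3) may differ by exponential factors. Nevertheless, each of them can be computed with a small relative error.

**Proposition 1.** *Let $0<\tau\le\tau_0$. Then $F(y(z))=p$, and $b(z)$ is a positive multiple of $g(y(z))$. All $b_i(z)$ can be computed with relative error $\delta$ in randomized time polynomial in $\|z\|_\infty$, $1/\tau$ and $1/\delta$.*

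*Proof.* Put $Z:=\|z\|_\infty$ and
$$\sigma(y):=\max_i\{y_i-z_i-\tau\log g_i(y)\},\qquad S(t):=\{y\mid\sigma(y)\le t,\ F(y)\ge p/2\}.$$
By Corollary 1, $\sigma$ is convex, with values in $\mathbb R\cup\{+\infty\}$, and $S(t)$ is closed and convex. Since $\tau B\le\rho$, its elements satisfy
$$-R\le y_i\le z_i+t+\rho.\tag{5}$$
So $S(t)$ is compact. It is also closed under componentwise maxima, because $g_i$ is nondecreasing in the variables other than $y_i$. If $S(t)$ is nonempty, a maximizer of $\sum_iy_i$ is therefore its greatest element, which we call $Y(t)$. We have
$$Y_i(t)-z_i-\tau\log g_i(Y(t))=t\qquad(i=1,\dots,s).\tag{6}$$
Indeed, if the left-hand side were smaller for some $i$, we could increase $Y_i(t)$ slightly without leaving $S(t)$. Moreover, the set $\{(y,t)\mid y\in S(t)\}$ is convex, so every component of $Y$ is concave in $t$.

Let $t^*:=\min\{\sigma(y)\mid F(y)\ge p\}$. The minimum is attained by compactness, and $t^*\le\sigma(y^0)\le Z+R+1+\rho$. Put $y^*:=Y(t^*)$, so that $F(y^*)\ge p$.

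We claim that $S(t^*-\rho)\ne\emptyset$. By Lemma 1, the set $C:=\Pi(y^*-4\rho\mathbf 1)\cap\mathbb B_R$ has probability at least $p-4\rho G-p/4=p/2$. Let $w^i$ maximize $\alpha_i^Tw$ over $C$, and put $y_i:=\alpha_i^Tw^i+\rho$. Then $(w^i)\in\mathcal W_R$, whence $-\tau\log g_i(y)\le\rho$. Furthermore, $\Pi(y)\supseteq C$ and $y\le y^*-3\rho\mathbf 1$. Applying (5) to $y^*$ gives $\sigma(y)\le t^*-\rho$, which proves the claim.

Thus $t^*$ is interior to the domain of the concave mapping $Y$, and $Y$ is continuous there. Since $F(Y(t))<p$ for $t<t^*$, we get $F(y^*)=p$. By (6),
$$e^{(y_i^*-z_i)/\tau}=e^{t^*/\tau}g_i(y^*)\qquad(i=1,\dots,s).$$
As $\log F$ is concave, these are sufficient optimality conditions for (3). Hence $y^*=y(z)$, and the first assertion follows.

Next we characterize $y^*$ as a sharp minimizer. By (5), $y^*-Y(t^*-\rho)\le2(Z+R+1)\mathbf 1$. With $\Lambda:=2(Z+R+1)/\rho$, concavity gives
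$$Y(t)\le y^*+\Lambda(t-t^*)\mathbf 1\qquad(t\ge t^*).$$
If $F(y)\ge p$ and $\sigma(y)<\infty$, then $\sigma(y)\ge t^*$ and $y\le Y(\sigma(y))$. Therefore
$$\sum_i\max\{y_i-y_i^*,0\}\le s\Lambda(\sigma(y)-t^*).$$
For the convex function $H(y):=2s\Lambda\sigma(y)-\sum_iy_i$, this yields
$$H(y)-H(y^*)\ge\|y-y^*\|_1\qquad\text{whenever }d(y)\le0.\tag{7}$$

It remains to minimize $H$ subject to $d\le0$ with polynomial precision. By (5) and (6), $\log g_i(y^*)\ge-2(Z+R+1)/\tau$. By Lemma 1(1), every facet of $\Pi(y^*)$ thus meets $\mathbb B_T$ for some $T\ge R+2$ that is polynomial in $Z$ and $1/\tau$. Choosing one such point in each facet, we obtain $(w^i)\in\mathcal W_T$ with $y_i^*=\alpha_i^Tw^i$.

For $\lambda\in(0,1)$, parametrize $y$ by
$$y_i=(1-\lambda)\alpha_i^Tw^i+\lambda(R+1),\qquad(w^i)\in\mathcal W_T.$$
The range contains the feasible point $(1-\lambda)y^*+\lambda y^0$. At this point $H$ exceeds $H(y^*)$ by at most $\lambda(H(y^0)-H(y^*))$, and the last difference is polynomial in $Z$.

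Apply Lemma 1(4) to the points $(1-\lambda)w^i+\lambda R\alpha_i$ with offset $\lambda$. It shows that $|\log g_i|$, and hence $|H|$, is bounded on the whole range polynomially in $Z$, $T$ and $\log(1/\lambda)$. By Lemma 2, both $H$ and $d$ can be evaluated there. The body $\mathcal W_T$ contains the ball of radius $e^{-2L}/4$ about $((R+1)\alpha_i)_i$, and this point is mapped to $y^0$.

Lemma 3 therefore applies. With a polynomially small $\lambda$, it gives $y^*$ within $\tau\delta/2$ in every component, by (7). For $\delta\le1$ this determines each $b_i(z)$ with relative error $\delta$. ∎

For the deterministic part of (1), put
$$\phi_z(x):=f(x)+\tau\sum_ie^{(z_i-h_i(x))/\tau},\qquad P(z):=\min_{x\in X}\phi_z(x),\qquad\Psi:=P+Q.$$
Let $x(z)$ be a minimizer and $a_i(z):=e^{(z_i-h_i(x(z)))/\tau}$. Square roots and logarithms of vectors are taken componentwise.

**Lemma 4.** *Write $a,b$ for $a(z),b(z)$ and $a',b'$ for $a(z'),b(z')$, and let $e_j$ be the $j$-th unit vector. Then*
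$$\Psi(z+\tau ue_j)\le\Psi(z)+\tau a_j(e^u-1)+\tau b_j(e^{-u}-1),\tag{8}$$
$$\Psi(z')\ge\Psi(z)+(a-b)^T(z'-z)+\tau\|\sqrt{a'}-\sqrt a\|^2+\tau\|\sqrt{b'}-\sqrt b\|^2.\tag{9}$$
*If $\hat x\in X$ satisfies $\phi_z(\hat x)\le P(z)+\delta$ and $\hat a_i:=e^{(z_i-h_i(\hat x))/\tau}$, then*
$$\tau\|\sqrt{\hat a}-\sqrt a\|^2\le\delta,\qquad f(\hat x)\le f(x)+a^T(h(\hat x)-h(x))+\delta\quad\forall x\in X.\tag{10}$$
*If $0\le f\le1$ on $X$, $P(z)\le1$ and $\tau,\delta\le1$, such an $\hat x$ can be computed in time polynomial in $\log(1/\tau)$ and $\log(1/\delta)$.*

*Proof.* Inequality (8) follows by using $x(z)$ and $y(z)$ as trial points. Next, compare $x(z)$ with $x(z)+\lambda(x-x(z))$, use convexity of $f$ and $-h_i$, and let $\lambda\downarrow0$. This gives
$$f(x)-a^Th(x)\ge f(x(z))-a^Th(x(z))\qquad\forall x\in X.\tag{11}$$

For any $x\in X$ and $z'$, write $h(x)=z'-\tau\log v$. Since $h(x(z))=z-\tau\log a$, inequality (11) becomes
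$$\phi_{z'}(x)\ge P(z)+a^T(z'-z)+\tau\sum_i\big(a_i\log(a_i/v_i)+v_i-a_i\big).$$
Each summand is at least $(\sqrt{v_i}-\sqrt{a_i})^2$, because $\log(a_i/v_i)\ge2-2\sqrt{v_i/a_i}$. This proves the part of (9) belonging to $P$, and the first inequality in (10). The part of (9) belonging to $Q$ follows in the same way from (4), with $y(z)=z+\tau\log b$ and $y'=z'+\tau\log b'$.

Convexity of the exponential function gives
$$\delta\ge\phi_z(\hat x)-P(z)\ge f(\hat x)-f(x(z))-a^T\big(h(\hat x)-h(x(z))\big).$$
Together with (11), this is the second inequality in (10).

Finally, in $O(n^2(L+\log(1/\lambda)))$ steps the ellipsoid method finds a point of $X$ whose value is at most the maximum of $\phi_z$ on $x(z)+\lambda(X-x(z))$. By (A2), this maximum is at most $(P(z)+\lambda)\exp(2\lambda e^L/\tau)$. Take $\lambda:=\tau\delta e^{-L}/10$. ∎

We can now prove the main result.

**Theorem 2.** *Assume (A1)–(A3), and let $\varepsilon,\eta,\beta\in(0,1/2)$. There is a randomized algorithm with running time polynomial in*
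$$n,\quad m,\quad s,\quad L,\quad1/\varepsilon,\quad\log(1/\eta),\quad\log(1/\beta)$$
*whose output $\hat x$ has the following properties with probability at least $1-\beta$:*

1. *$\hat x$ is feasible for (1).*
2. *There is an $\varepsilon$-modification $\xi'$ of $\xi$ such that $\mathbb P(\xi'\le h(\hat x))\ge p$ and*
$$f(\hat x)\le\min\{f(x)\mid x\in X,\ \mathbb P(\xi'\le h(x))\ge p\}+\eta.$$

*Proof.* We seek a point $z$ at which, for every $i$, either $b_i(z)/a_i(z)$ is close to one or both numbers are exponentially small.

*Parameters and starting point.* Let $k\ge1$ be an integer, to be fixed at the end, and put
$$\gamma:=2^{-k},\qquad\nu:=\frac1{3L},\qquad\tau:=\min\Big\{\tau_0,\frac\varepsilon{6k},\frac\nu{\log(8s)}\Big\}.$$
Replace $f$ by $\tau(f+e^L)/(8e^L)$, so that $0\le f\le\tau/4$ on $X$.

By (A3) and Lemma 1(3), $F(h(\bar x)-2\nu\mathbf 1)\ge p+pr\nu/(4R)$. Choose a polynomially bounded $R_1\ge R$ with $\mathbb P(\|\zeta\|>R_1-1)\le pr\nu/(4R)$, and define
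$$z_i^0:=\min\{h_i(\bar x),R_1\}-\nu.$$
Then $F(z^0-\nu\mathbf 1)\ge p$. The trial points $\bar x$ and $z^0-\nu\mathbf 1$ give
$$\Psi(z^0)\le\tau/4+2s\tau e^{-\nu/\tau}\le\tau/2.$$
Whenever $\Psi(z)\le\tau/2$, we have
$$\sum_i\big(a_i(z)+b_i(z)\big)\le1/2,\qquad-R\mathbf 1\le y(z)\le z.\tag{12}$$
Finally, set
$$D:=R_1+2+2L\Big(B_0+\log\frac{16R}{\gamma pr}\Big),\qquad M:=\frac{2sD}\tau,\qquad\omega:=\frac\varepsilon{10D},\qquad K:=\frac{4M}{\omega^2}.$$

*The algorithm.* Start with $z:=z^0$, $I:=\{1,\dots,s\}$ and $\Delta:=1$. At every iterate, estimate each $a_j$ with absolute error $\gamma/16$ by Lemma 4, and each $b_j$ with relative error $1/(48K)$ by Proposition 1. Call the estimates $\tilde a_j,\tilde b_j$. A round consists of three steps.

1. Remove from $I$ every $j$ with $\tilde a_j\ge3K\Delta/2$. If $\Delta=\gamma$, stop.
2. While some $j\in I$ satisfies $|\tilde b_j-\tilde a_j|>3\Delta/8$, add $\frac\tau{48K}\operatorname{sign}(\tilde b_j-\tilde a_j)$ to $z_j$.
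3. Halve $\Delta$ and begin the next round.

*Analysis of the rounds.* We prove by induction that $\Psi$ decreases, that the iterates stay in $[-D,D]^s$, and that at the beginning of each round
$$|a_j(z)-b_j(z)|\le\Delta\qquad\forall j\in I.\tag{13}$$
Initially this follows from (12).

Let $z,I,\Delta$ refer to the beginning of a round. Let $z'$ be this or any later iterate, possibly in a later round, that is already covered by the induction. Then $z'-z$ is supported on $I$, so
$$|(a-b)^T(z'-z)|\le2sD\Delta=M\tau\Delta.$$
Since $\Psi(z')\le\Psi(z)$, inequality (9) gives
$$\Psi(z)-\Psi(z')\le M\tau\Delta,\qquad\|\sqrt{a'}-\sqrt a\|^2+\|\sqrt{b'}-\sqrt b\|^2\le M\Delta.\tag{14}$$
By (13), $|\sqrt{a_j}-\sqrt{b_j}|\le\sqrt\Delta$ for $j\in I$. Hence, for such $j$, both $\sqrt{a_j'}$ and $\sqrt{b_j'}$ differ from $\sqrt{a_j}$ by at most $2\sqrt{M\Delta}=\omega\sqrt{K\Delta}$.

An index removed in this round has $a_j\ge K\Delta$, and an index retained has $a_j\le2K\Delta$. Using $\omega\le1/10$, we conclude that
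$$|b_j'/a_j'-1|\le5\omega\quad\text{and}\quad a_j',b_j'\ge\gamma\qquad\text{if $j$ is removed},\tag{15}$$
$$a_j',b_j'\le3K\Delta\qquad\text{if $j$ is retained}.\tag{16}$$

By (16), all differences tested in Step 2 have error at most $\Delta/8$. When that step ends, (13) therefore holds with $\Delta/2$. When a move is made at $z'$, we have $|b_j'-a_j'|\ge\Delta/4$, and the estimated sign is correct. Since $e^u-1\le u+u^2$ for $|u|\le1$, inequality (8) shows that the move lowers $\Psi$ by at least
$$\tau\Big(\frac\Delta4\cdot\frac1{48K}-\frac{6K\Delta}{(48K)^2}\Big)=\frac{\tau\Delta}{384K}.\tag{17}$$

By (12), the new iterate is at least $-R\mathbf 1$. A coordinate $z_j'$ is increased only if $b_j'\ge\gamma/4$. In that case, Proposition 1, Lemma 1(3) and (12) give $g_j(y(z'))\ge\gamma pr/(16R)$. Lemma 1(1) then gives $y_j(z')\le D-2$, whence
$$z_j'\le y_j(z')+\tau\log(4/\gamma)\le D-1.$$
So the new iterate lies in $[-D,D]^s$, and the induction is complete.

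By (14) and (17), each round makes at most $384KM$ moves. There are $k+1$ rounds. The running time is thus polynomial in $k$ and $1/\varepsilon$.

*The output.* Now let $z$ and $I$ denote the final values, and write $a,b,y$ for $a(z),b(z),y(z)$. By (15) and (16),
$$|b_i/a_i-1|\le5\omega,\quad a_i,b_i\ge\gamma\quad(i\notin I),\qquad\quad a_i,b_i\le3K\gamma\quad(i\in I).$$
Compute $\hat x$ by Lemma 4 with $\delta=\tau\gamma/4$. Then $\phi_z(\hat x)\le\tau$, so $\hat a_i\le1$ for all $i$. Hence $h(\hat x)\ge z\ge y$, which proves the first assertion.

For $i\notin I$, inequality (10) gives $\hat a_i\ge\gamma/4$, and therefore
$$0\le h_i(\hat x)-y_i=-\tau\log(\hat a_ib_i)\le\tau\log(4/\gamma^2)\le\varepsilon/2.$$
Put $\theta_i:=b_i/a_i$ for $i\notin I$, and define
$$\xi_i':=h_i(\hat x)+\theta_i(\xi_i-y_i)\quad(i\notin I),\qquad\xi_i':=\xi_i\quad(i\in I).$$
Since $|y_i|\le D$ and $|\theta_i-1|\le\varepsilon/(2D)$, this is an $\varepsilon$-modification.

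For $x\in X$, the event $\xi'\le h(x)$ coincides with $\xi\le y'$, where
$$y_i':=y_i+\frac{h_i(x)-h_i(\hat x)}{\theta_i}\quad(i\notin I),\qquad y_i':=h_i(x)\quad(i\in I).$$
For $x=\hat x$ we have $y'\ge y$, so $\hat x$ is feasible for the modified problem. If $x$ is any feasible point of that problem, then (4) yields
$$\sum_{i\notin I}a_i\big(h_i(\hat x)-h_i(x)\big)=-\sum_{i\notin I}b_i(y_i'-y_i)\le\sum_{i\in I}b_i(y_i'-y_i)\le3sK\gamma(e^L+R).$$
The indices in $I$ contribute at most $6sK\gamma e^L$ to $a^T(h(\hat x)-h(x))$. Insert these bounds in (10) and undo the scaling of $f$. We obtain
$$f(\hat x)-f(x)\le2^{-k}\,\frac{8e^L}\tau\,\big(1+3sK(3e^L+R)\big).$$
Both $K$ and $1/\tau$ are polynomial in $k$ and $1/\varepsilon$. The right-hand side is therefore at most $\eta$ for some $k=O\big(L+\log(nms/(\varepsilon\eta))\big)$. ∎

In Theorem 2, the sampling error is absorbed by $2s$ location and scale parameters, which in applications are themselves known only approximately. The modified distribution retains unbounded support, so the obstruction in [8] does not apply to it. The theorem asserts the existence of the modification and does not compute its parameters exactly. The polynomial obtained has high degree, and we make no claim of practical efficiency.

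## 3 Distance to the solution of the unmodified problem

One may ask whether the dependence on $1/\varepsilon$ could be logarithmic too, or whether $\hat x$ could always be close to the solution of (1) itself. Both tasks are hard. Below, $\Phi$ and $\varphi$ denote the standard normal distribution function and density, and $q:=\Phi^{-1}(p)$.

**Proposition 2.** *Fix a rational $p\in(0,1)$. Consider instances of (1) with standard Gaussian $\zeta$, rational $A$, rational affine $f,h$ and a rational polytope $X$. Suppose that they have a unique solution and, after normalization of the rows, satisfy (A1)–(A3) with $L$ polynomial in the encoding length. The following tasks are #P-hard under polynomial time Turing reductions:*

1. *finding a point as in Theorem 2 for $\varepsilon=\eta=2^{-k}$, with $k$ given in unary;*
2. *approximating the solution within $1/3$ in the maximum norm.*

*Proof.* Computing polynomially many digits of the volume of a rational polytope $C\subseteq\mathbb R^m$, given by inequalities, is #P-hard [5]. Since
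$$(2\pi)^{m/2}\lambda^{-m}\,\mathbb P(\zeta\in\lambda C)=\operatorname{vol}(C)\big(1+O(\lambda^2\max_{w\in C}\|w\|^2)\big),$$
the same holds for Gaussian probabilities of polytopes.

Write such a probability as $\mathbb P(\chi(\zeta)\le0)$, where $\chi(w)=\max_j(v_j^Tw-u_j)$ with distinct nonzero $v_j$. Put $\chi_t:=\max\{t,\chi\}$ for $t\in[0,1]$. The derivative of $\mathbb E\chi_t(\zeta)$ in $t$ is $\mathbb P(\chi(\zeta)\le t)$, which has Lipschitz constant at most $\sum_j\|v_j\|^{-1}$. By taking difference quotients, computing polynomially many digits of $\mathbb E\chi_t(\zeta)$ is #P-hard.

Let $\zeta_0$ be an independent standard normal variable, let $C_0\ge|q|+2$ be a fixed integer, and let $\delta>0$ be exponentially small. The problem
$$\min\{x_1\in[-C_0,C_0]\mid\mathbb P(\zeta_0+\delta\chi_t(\zeta)\le x_1)\ge p\}$$
is of the stated type, with $\bar x_1=C_0$. Its solution $x^*$ satisfies $\mathbb E\Phi(x^*-\delta\chi_t(\zeta))=p$. Taylor's formula gives
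$$x^*=q+\delta\,\mathbb E\chi_t(\zeta)+O\big(\delta^2\,\mathbb E\chi_t(\zeta)^2\big).$$
Hence computing polynomially many digits of $x^*$ is #P-hard. The normalized functions $h_i$ are bounded by a constant and have slopes in $[1/2,1]$. An $\varepsilon$-modification therefore moves $x^*$ by $O(\varepsilon)$. This proves the first assertion.

For the second, let $u\in[-C_0,C_0]$ be rational. Add variables $x_2\in[0,1]$ and $x_3\in[0,3C_0]$, impose $x_1\le u+2^{-k}x_2+x_3$, and minimize $x_1+2^{-k}x_2+2x_3$. The unique solution has $x_1=x^*$, and $x_2$ is the projection of $2^k(x^*-u)$ onto $[0,1]$. An approximation of $x_2$ within $1/3$ certifies either $x^*>u$ or $x^*<u+2^{-k}$. Bisection then determines $x^*$ within $O(2^{-k})$. ∎

For problem (2), the situation is better. A change of scale in $\xi$ amounts to a small *relative* change of each cost coefficient, and such changes are harmless however unbalanced the costs are. To show this we use Ehrhard's inequality [6], by which $\psi:=\Phi^{-1}\circ F$ is concave on $\{F>0\}$ for Gaussian $\xi$. The same inequality was used in [10] to prove uniqueness in the Gaussian Minkowski problem. The optimality condition for (2) is a discrete normalized version of that problem.

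**Proposition 3.** *Let $\xi$ be Gaussian with pairwise distinct standard normal components, and let $p\in(1/2,1)$. Then (2) has a unique solution $x^c$, and*
$$q\le x_i^c\le\sqrt{q^2+2\log(s\kappa)}\qquad(i=1,\dots,s).\tag{18}$$
*If $|\log(c_i'/c_i)|\le\delta$ for all $i$, then*
$$x^{c'}\le(1+4\delta/q^2)\,x^c.\tag{19}$$

*Proof.* Feasible points satisfy $x\ge q\mathbf 1$, so a solution $x$ exists. It satisfies $F(x)=p$ and $g(x)=\lambda c$ with $\lambda>0$. The Gaussian isoperimetric inequality gives $F(x+t\mathbf 1)\ge\Phi(q+t)$ for $t\ge0$, and hence $\sum_ig_i(x)\ge\varphi(q)$. Thus $\varphi(x_i)\ge g_i(x)\ge\varphi(q)/(s\kappa)$, which is (18).

Let $v$ minimize $\nabla\psi(x)^Tv$ subject to $v\le x$ and $\psi(v)\ge0$. These constraints imply $v\ge0$. The optimality conditions give a multiplier $\ell\ge0$ with $\ell\nabla\psi(v)\ge\nabla\psi(x)$, with equality in the components where $v_i<x_i$. As $\nabla\psi(x)$ is positive, $\ell>0$ and $\psi(v)=0$. By concavity,
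$$\ell\,\nabla\psi(v)^T(x-v)=\nabla\psi(x)^T(x-v)\le q\le\nabla\psi(v)^T(x-v).$$
Hence $\ell\le1$, and
$$g(v)=\varphi(0)\nabla\psi(v)\ge\varphi(0)\nabla\psi(x)=e^{q^2/2}g(x).$$

We claim that, for $u\ge0$,
$$g(y)\ge e^{-u}g(x)\quad\Longrightarrow\quad y\le(1+2u/q^2)\,x.\tag{20}$$
Let $t\in[0,1]$ be minimal with $y^t:=(1-t)y+tv\le x$. If $t=0$, there is nothing to prove. Otherwise $y_i^t=x_i$ for some $i$, and Corollary 1 gives
$$g_i(x)\ge g_i(y^t)\ge e^{tq^2/2-(1-t)u}g_i(x).$$
So $t\le u/(u+q^2/2)$. Since $(1-t)y\le x$, the claim follows.

Now let $y$ be a solution for $c'$. If $g(y)\le g(x)$, then (20) with the roles exchanged and $u=0$ gives $x\le y$. As $F(x)=F(y)$ and $g(x)$ is positive, this forces $x=y$. In every case, therefore, one of the ratios $g_i(y)/g_i(x)$ is at least one. These ratios are proportional to $c_i'/c_i$, so all of them are at least $e^{-2\delta}$. Now (20) gives (19). Taking $\delta=0$ gives uniqueness. ∎

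**Theorem 3.** *In (2), let $\xi$ be a regular or singular Gaussian vector with standard normal components. Assume that the correlations between distinct components are at most $1-e^{-L}$ and that $1/2+1/L\le p\le1-e^{-L}$. Let $\varepsilon,\beta\in(0,1/2)$. With probability at least $1-\beta$, one can compute a feasible point $\hat x$ with $\|\hat x-x^c\|_\infty\le\varepsilon$ in time polynomial in $s$, $L$, $\log\kappa$, $1/\varepsilon$ and $\log(1/\beta)$.*

*Proof.* Normalize $\max_ic_i=1$. We have $1/L\le q\le\sqrt{2L}$. Put
$$T:=\sqrt{q^2+2\log(9s\kappa)}\ge2,\qquad\delta:=\frac\varepsilon{15TL^2}.$$
By (18), the solutions for all cost vectors within a factor $3$ of $c$ lie in $[0,T]^s$.

Apply Theorem 2 with $X=[-3T,3T]^s$, $h(x)=x$ and $\bar x=2T\mathbf 1$, with $\delta$ in place of $\varepsilon$, and with $\eta=\delta^2/\kappa$. Its assumptions hold with a data bound polynomial in $s$, $L$ and $\log\kappa$. Let $\theta,\mu$ describe the resulting modification, and put
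$$\hat y_i:=(\hat x_i-\mu_i)/\theta_i,\qquad c_i':=\theta_ic_i.$$
The point $(\theta_ix_i^{c'}+\mu_i)_i$ belongs to $X$. Hence $F(\hat y)\ge p$ and $c'^T\hat y\le c'^Tx^{c'}+\eta$.

Let $\tilde y$ minimize $c'^Ty+\delta\sum_ic_i'|y_i-\hat y_i|$ over $\{F\ge p\}$. Comparison with $\hat y$ gives $\delta\sum_ic_i'|\tilde y_i-\hat y_i|\le\eta$, whence $\|\tilde y-\hat y\|_\infty\le2\delta$. The optimality condition shows that $\tilde y=x^{c''}$ for some $c''$ with $|c_i''/c_i'-1|\le\delta$.

In particular, $|\log(c_i''/c_i)|\le3\delta$. Applying (19) in both directions gives $\|\tilde y-x^c\|_\infty\le12\delta TL^2$. Finally, $\|\hat x-\hat y\|_\infty\le\delta(T+2)$. The sum of the three bounds is at most $\varepsilon$. ∎

We close by comparing Theorem 3 with empirical approximation.

*Example 1.* Consider the example of [8] with an arbitrary cost ratio $\kappa\ge2$:
$$\min\{x_1+\kappa^{-1}x_2\mid\Phi(x_1)\Phi(x_2)\ge0.99\}.$$
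The optimality condition gives
$$\varphi(x_2^c)\le\frac{\varphi(x_2^c)}{\Phi(x_2^c)}=\frac1\kappa\,\frac{\varphi(x_1^c)}{\Phi(x_1^c)}\le\frac{\varphi(0)}\kappa,$$
so $x_2^c\ge\sqrt{2\log\kappa}$. The second component of an empirical solution cannot exceed the largest sampled value of $\xi_2$. With $N$ samples, the probability of reaching precision $0.1$ is therefore at most
$$N\exp\Big(-\tfrac12\big(\sqrt{2\log\kappa}-0.1\big)^2\Big).$$
Empirical approximation thus requires $N\ge\kappa^{1-o(1)}$ to succeed with probability $1/2$. Theorem 3 reaches the same precision with a number of operations polynomial in $\log\kappa$. This remains true for correlated or singular Gaussian vectors satisfying its assumptions, with polynomial dependence on the dimension.

## References

1. D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, Proc. 23rd ACM STOC (1991), 156–163.
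2. A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, Proc. COLT (2015), arXiv:1501.07242.
3. J. Choi, A. Deo, C. Lagoa and A. Subramanyam, Decision scaling for rare chance-constrained programs, arXiv:2603.17344 (2026).
4. D. Dentcheva, A. Prékopa and A. Ruszczyński, Concavity and efficient points of discrete distributions in probabilistic programming, Math. Program. 89 (2000), 55–77.
5. M. E. Dyer and A. M. Frieze, On the complexity of computing the volume of a polyhedron, SIAM J. Comput. 17 (1988), 967–974.
6. A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983), 281–301.
7. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd ed., Springer, Berlin, 1993.
8. R. Henrion, A critical note on empirical (sample average, Monte Carlo) approximation of solutions to chance constrained programs, in: *System Modeling and Optimization*, IFIP AICT 391, Springer, 2013, 25–37.
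9. R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Program. 100 (2004), 589–611.
10. Y. Huang, D. Xi and Y. Zhao, The Minkowski problem in Gaussian probability space, Adv. Math. 385 (2021), 107769.
11. R. Kannan, J. Mount and S. Tayur, A randomized algorithm to optimize over certain convex sets, Math. Oper. Res. 20 (1995), 529–549.
12. L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, Proc. 47th IEEE FOCS (2006), 57–68.
13. J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, SIAM J. Optim. 19 (2008), 674–699.
14. V. I. Oliker and L. D. Prussner, On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations I, Numer. Math. 54 (1988), 271–293.
15. R. Ostrovsky, Y. Rabani and A. Yousefi, Strictly balancing matrices in polynomial time using Osborne's iteration, Proc. 45th ICALP (2018).
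16. A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.
17. P. Tseng and D. P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, Math. Program. 60 (1993), 1–19.
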